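# Defending Linear Classifiers Against Poisoning: A Square-Root Exponent at Every Poisoned Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a linear classifier can be learned from poisoned data when the clean distribution is arbitrary and the poison may be placed anywhere. Let $\rho$ be the ratio of the poisoned fraction to the target error. The classical defense, repeated subsampling, takes time $\exp(\tilde O(\rho d))$ in dimension $d$. We give a data sanitization defense that takes time $\exp(\tilde O(\sqrt{\rho dB}))$ for data with $B$-bit coordinates, whenever $\rho d\ge B$. It needs no margin and no bound on the weights. For support vector machines with margin $\gamma$, one may take $B=O(\log(d/\gamma))$, with $d$ the dimension of the unknown subspace spanned by the clean data. The main tool is a covering theorem: once certain quadratic forms concentrate, every direction along which outliers can dominate is close to a vector that can be guessed cheaply.

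## 1 Introduction

A learner rarely controls every source of its training data. In a *poisoning attack*, an adversary uses this weakness to insert crafted points that mislead the learned classifier. Ding, Yang and Huang [2021] studied two defenses for support vector machines (SVM). They proved that optimal trimming of the outliers is NP-hard. They also showed that density-based sanitization succeeds if the poison stays away from the clean data and the sample size is exponential in the doubling dimension. This leaves a basic question: **what does a defense cost when nothing is assumed about the location of the poison?**

Let $\eta$ be the poisoned fraction, and suppose we accept error $O(\eta/\rho)$. The general defense is to train on small random subsamples until one is clean [Fischler and Bolles, 1981; Kearns and Li, 1993]. With boosting, this takes time $\exp(\tilde O(\rho d))$. A margin $\gamma$ permits time $\exp(\tilde O(\rho/\gamma))$ [Shalev-Shwartz et al., 2011; Long and Servedio, 2011; Birnbaum and Shalev-Shwartz, 2012], which is no faster when $\gamma\le 1/d$. Polynomial time is possible for well-behaved distributions [Awasthi et al., 2017], but is unlikely in general [Daniely, 2016; Tiegel, 2023]. If the output must be a halfspace, a constant-factor guarantee needs time $\exp(\gamma^{-2+o(1)})$ under the randomized Exponential Time Hypothesis [Diakonikolas et al., 2019].

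The closest results are three recent subexponential learners. Diakonikolas, Kane and Ren [2025] obtain time $\exp(\tilde O(\rho^{2/3}d^{1/3}))$ for disjunctions. Alman, Patel and Servedio [2026] learn functions of a few halfspaces in time $\exp(\tilde O(\sqrt d))$, without noise. The preprint arXiv:2612.42369 agnostically learns compositions of halfspaces on the Boolean cube in time $2^{o(d)}$ at constant excess error. Its accuracy guarantee is sharper than ours at constant noise. Our concern is how the cost falls with the poisoned fraction. For $\rho\le d^{-1/2}$, we know of no earlier algorithm for general halfspaces that improves on the subsampling exponent by a power, even on the cube.

### 1.1 Our Contributions

**(i).** We prove that **error $O(\eta/\rho)+\epsilon$ is achievable in time $\mathrm{poly}(1/\epsilon)\exp(\tilde O(\sqrt{\rho dB}))$** for every distribution on $B$-bit points (Theorem 2). When $B$ is polylogarithmic, this is the square root of the subsampling exponent at every poisoned fraction. For example, error $0.01$ against a $d^{-1/2}$ fraction of poison costs $\exp(\tilde O(d^{1/4}))$. Error $O(\eta)+\epsilon$, which is optimal up to the constant, costs $\exp(\tilde O(\sqrt d))$ times a polynomial in $1/\epsilon$. For SVM the exponent depends only logarithmically on the margin, and not on the ambient dimension (Corollary 1).

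**(ii).** Outliers can cancel the signal along a direction only if a small set carries almost all the variance there. We call such a direction *sparse*. We show that the sparse directions of a *regular* distribution can be guessed cheaply (Theorem 1). We also show that any data set can be split into regular cells that are not too small.

Several ingredients are borrowed. Trimming by leverage, with a determinant analysis, follows Dunagan and Vempala [2004]. Guessing a Gaussian vector correlated with the target appears in Alman et al. [2026]. Contracting a moment tensor with Gaussian vectors is standard in tensor decomposition [Ma et al., 2016]. The last step is smooth boosting [Servedio, 2003] with the potential of Kalai and Kanade [2009].

## 2 Preliminaries

**Definition 1 (Poisoning).** Draw $n$ labeled points $(x,y)$, with $y=\pm1$, independently from a distribution $\mathcal D$. An adversary inspects them and replaces at most $\eta n$ by arbitrary labeled points of the domain. The result is an *$\eta$-poisoned sample*.

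This is the nasty noise model of Bshouty et al. [2002]. We allow $\mathcal D$ itself to be noisy. Let $\mathrm{opt}$ be the least error of a halfspace on $\mathcal D$. For data in the unit ball, let $\mathrm{opt}_\gamma=\inf_{|w|=1}\Pr[y\langle w,x\rangle<\gamma]$.

**Definition 2 ($B$-bit data).** The data are *$B$-bit* if the domain is $\mathbb Z^d\cap[-2^B,2^B]^d$.

By appending a coordinate equal to $1$, we may assume that halfspaces are homogeneous and that no domain point lies on their boundary. By padding, $d$ exceeds any fixed constant. We count real arithmetic operations, and treat eigendecomposition and Gaussian sampling as polynomial-time primitives. We identify a subspace with its orthogonal projector.

Let $\ell=\ln d$. The notation $\tilde O$ hides fixed powers of $\ell$. Given $1\le B\le d$ and $B/d\le\rho\le1$, set
$$\Lambda=\sqrt{dB/\rho},\qquad S=\sqrt{\rho dB}=\rho\Lambda=dB/\Lambda,\qquad U=\lceil S\ell^{c_0}\rceil .$$
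Thus $\sqrt d\le\Lambda\le d$ and $S\ge1$. The constant $c_0\ge11$ is fixed after Lemma 3, and the bounds up to that point do not depend on it.

We use two published results.

**Fact 1 [Tropp, 2012].** Let $M_i$ be $p\times p'$ matrices with $\|\sum M_iM_i^\top\|,\|\sum M_i^\top M_i\|\le\nu$, and let $z_i$ be independent standard Gaussians. Then $\Pr[\|\sum z_iM_i\|\ge t]\le(p+p')e^{-t^2/2\nu}$. In particular, if $p,p'\le d^2$, the norm is at most $\sqrt{8\ell\nu}$ except with probability $2d^{-2}$.

**Fact 2 [Goldberg and Jerrum, 1995].** A class of classifiers with $p$ real parameters, evaluated by a fixed program using $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$.

## 3 The Sparse Directions of a Regular Distribution

In this section, $\xi$ is a finitely supported random vector in a space $H$ of dimension at most $d$, with $\mathbb E\xi\xi^\top=I$ and $|\xi|^2\le2d^4$.

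### 3.1 The Candidate Subspaces

Define the symmetric tensor
$$\kappa(a,b,c,e)=\mathbb E[\langle a,\xi\rangle\langle b,\xi\rangle\langle c,\xi\rangle\langle e,\xi\rangle]-\langle a,b\rangle\langle c,e\rangle-\langle a,c\rangle\langle b,e\rangle-\langle a,e\rangle\langle b,c\rangle .$$
We write $\kappa(a,b)$ for the matrix obtained by fixing two arguments. A subspace in place of an argument means restriction to it. For a unit vector $v$, put
$$A_v=\mathbb E[\langle v,\xi\rangle^2\xi\xi^\top],\qquad K_v=\kappa(v,v)=A_v-I-2vv^\top .$$
Let $\Gamma$ be the covariance operator of $\xi\xi^\top$, so that $\langle X,\Gamma X\rangle=\mathrm{Var}(\xi^\top X\xi)$. As an operator on matrices, $\kappa$ is $X\mapsto\Gamma X-X-X^\top$. Its norm is at most $\max(\|\Gamma\|,2)$.

**Blocks.** Set $V_0=H$. Given $V_j\ne0$, consider the quadratic form $G_j(u)=\|\kappa(u,V_j,H,H)\|_F^2$ on $V_j$. Let $V_{j+1}$ be spanned by its eigenvectors with eigenvalue above $2\,\mathrm{tr}\,G_j/\dim V_j$, and let $W_j=V_j\ominus V_{j+1}$. The dimension at least halves at each step, so $V_k=0$ for some $k\le2\ell$. Define
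$$N=\max\Big\{\Lambda,\ \|\Gamma\|,\ \max_{j<k}\sqrt{2k\,\mathrm{tr}\,G_j/\dim V_j}\Big\}.$$
Since $\mathbb E|\xi|^4\le2d^5$, we have $N\le d^6$.

Call the pairs $(V,W)=(H,W_j)$ and $(V,W)=(V_j,V_j^\perp)$ *admissible*. Each satisfies
$$\|\kappa(u,W,V,V)\|_F\le N|u|\qquad(u\in W).\tag{1}$$
For the first kind this holds because $G_j(u)\le N^2|u|^2/k$ on $W_j$. For the second, write $u=\sum_{i<j}u_i$ with $u_i\in W_i$, and use $V_j\subseteq V_i$ and Cauchy–Schwarz.

**Lists.** A *level* is a power of two $a\in[\ell^{-5},2N]$. Put $b_a=\ell^7N/a$, and call $a$ *listed* if $\ell^4b_a\le U$. For each listed level and each admissible pair, repeat the following $\lceil d^4e^{2b_a}\rceil$ times.

1. Draw independent $g,g'\sim\mathcal N(0,I_V/b_a)$, and let $M$ be the form $\kappa(g,g')$ restricted to $W$.
2. Record the span $\Pi_+$ of the eigenvectors of $M$ with eigenvalue above $2a$, and the span $\Pi_-$ of those with eigenvalue below $-2a$.

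Let $\mathcal F_a$ consist of all sums of at most $\ell^3$ recorded subspaces of level at least $a$. Then $\ln|\mathcal F_a|\le3\ell^3b_a$.

A recorded $\Pi=\Pi_+\oplus\Pi_-$ is a *container* for a unit vector $v\in V$ if
$$|u^\top K_vu|\le4a|u|^2\ \text{ on }W\ominus\Pi,\qquad \pm u^\top K_vu\ge\tfrac a2|u|^2\ \text{ on }\Pi_\pm .$$
The lists are *complete* if every unit $v\in V$ has a container, for every listed level and admissible pair.

**Lemma 1.** *The lists are complete with probability at least $1-e^{-d^3}$.*

*Proof.* Fix $v$, a pair $(V,W)$ and a level $a$, and write $b=b_a$. First suppose that $g=v+z/\sqrt b$ and $g'=v+z'/\sqrt b$, with $z,z'$ standard Gaussian in $V$. On $W$ we have
$$M-K_v=\sqrt{2/b}\,Z_1+Z_2/b,\qquad Z_1=\kappa\Big(v,\frac{z+z'}{\sqrt2}\Big),\quad Z_2=\kappa(z,z').$$

Given $z$, the matrix $Z_2$ is a Gaussian series with variance parameter $\|F(z)\|^2$, where $F(z)$ maps $u\in W$ to $\kappa(z,V,W,u)$. The map $F(z)$ is itself a Gaussian series. Its two variance parameters are at most $N^2$, by (1) and by the operator norm of $\kappa$. Two applications of Fact 1 give $\|Z_2\|\le8\ell N$.

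For $Z_1$, let $D$ be the form $A_v+(1+a)I$ on $W$. Since $\Gamma\succeq0$, we have $\|\Gamma X\|_F^2\le N\langle X,\Gamma X\rangle$. Taking $X=vu^\top$ gives
$$\mathbb E|Z_1u|^2\le\|\kappa(v,u)\|_F^2\le\Big(\sqrt{Nu^\top A_vu}+2|u|\Big)^2\le4Nu^\top Du .$$
Thus $\mathbb E(D^{-1/2}Z_1D^{-1/2})^2\preceq\frac{4N}{1+a}I$. Fact 1 gives $|u^\top Z_1u|\le\sqrt{32\ell N/(1+a)}\,u^\top Du$ for all $u\in W$.

For unit $u$ we have $u^\top Du\le|u^\top K_vu|+4(1+a)$. Since $a\ge\ell^{-5}$, with probability at least $1/2$ every unit $u\in W$ satisfies
$$|u^\top(M-K_v)u|\le8\ell^{-3}|u^\top K_vu|+32\ell^{-3}\sqrt{a(1+a)}+8\ell^{-6}a\le\tfrac14\big(|u^\top K_vu|+a\big).$$
On this event the container inequalities hold with $3a$ and $a$ in place of $4a$ and $a/2$.

The density of the shifted pair $(g,g')$ with respect to the centered pair has second moment $e^{2b}$. By Cauchy–Schwarz, the same event has probability at least $e^{-2b}/4$ for the centered pair. All trials therefore fail with probability at most $e^{-d^4/4}$. Take a union bound over the levels, the pairs, and a $d^{-7}$-net of unit vectors. The net suffices because $\|K_v-K_{v'}\|\le2N|v-v'|\le a/2$. ∎

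### 3.2 A Covering Theorem

For a subspace $\Pi$, let
$$Y_\Pi=|\Pi\xi|^2-\dim\Pi,\qquad\omega_\Pi=4\sqrt{\Lambda(\Lambda+\dim\Pi)} .$$
Call $\Pi$ *tame* if $\Pr[\pm Y_\Pi\ge s\omega_\Pi]\le e^{-s}$ for both signs and all integers $1\le s\le U$.

Fix a symmetric top eigenmatrix $X$ of $\Gamma$ with $\|X\|_F=1$. The *tested* subspaces are $H$, the spans of the top $i$ eigenvectors of $X$ and of $-X$ for each $i$, and the members of all the families $\mathcal F_a$.

**Definition 3 (Regularity).** The vector $\xi$, with its lists, is *regular* if the lists are complete and every tested subspace is tame.

A *guess* $\hat v$ is drawn as follows. Choose a listed level $a$ uniformly, and then $\Pi\in\mathcal F_a$ uniformly. Let $\Pi^*\supseteq\Pi$ be the sum of the projections of $\Pi$ onto the blocks $W_j$. Choose $\hat v$ uniformly from the unit ball of $\Pi^*$.

**Theorem 1.** *There are absolute constants $c_0$ and $\eta_0\in(0,10^{-6}]$ with the following property. Let $\xi$ be regular, let $q\le\eta_0\rho$, and let $v$ be a unit vector with $\mathbb E|\langle v,\xi\rangle|\le6\sqrt q$. Then $1/q=\tilde O(\Lambda)$, and*
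$$\Pr\big[|\hat v-v|\le1/20\big]\ge\exp(-\tilde O(\Lambda q)).$$

Before proving the theorem, we show that regularity makes the containers and $N$ small. If $\Pi$ is tame and $0\le F\le2d^4$ is any random variable, splitting at $|Y_\Pi|=\lfloor10\ell\rfloor\omega_\Pi$ gives
$$\mathbb E[F|Y_\Pi|]\le10\ell\,\omega_\Pi\,\mathbb EF+1.\tag{2}$$

**Lemma 2.** *If $\xi$ is regular, then $\|\Gamma\|=\tilde O(\Lambda)$, and every container of level $a$ has dimension $\tilde O(\Lambda/a)$.*

*Proof.* A tame $\Pi$ of dimension $i$ has $\mathbb EY_\Pi^2=\tilde O(\Lambda i)$. For $i\le\Lambda$, use (2) with $F=|\Pi\xi|^2$. For $i>\Lambda$, use it with $F=1$ and then with $F=|Y_\Pi|$.

Write the positive part of $X$ as $\sum_i(\lambda_i-\lambda_{i+1})\Pi_i$, where $\lambda_i$ are its eigenvalues in decreasing order, followed by zeros, and $\Pi_i$ is a tested subspace of dimension $i$. Its quadratic form has standard deviation at most
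$$\tilde O(\sqrt\Lambda)\sum_i\lambda_i(\sqrt i-\sqrt{i-1})=\tilde O(\sqrt\Lambda),$$
by Cauchy–Schwarz. The negative part is handled in the same way, which proves the first claim.

For a container of $v$, apply (2) with $F=\langle v,\xi\rangle^2$ to obtain
$$\tfrac a2\dim\Pi_\pm\le|\mathrm{tr}(\Pi_\pm K_v)|\le10\ell\,\omega_{\Pi_\pm}+3.$$
Hence $\dim\Pi_\pm=O(\ell\Lambda/a+\ell^2\Lambda/a^2)=\tilde O(\Lambda/a)$. ∎

Let $a\ge1$ be listed, and let $\Pi(v,a)\in\mathcal F_a$ be the sum of containers of $v$ for the $k$ pairs $(H,W_j)$. If $u\perp\Pi(v,a)$ has components $u_j\in W_j$, then $A_v\succeq0$ gives
$$u^\top A_vu\le k\sum_ju_j^\top A_vu_j\le7ka|u|^2.\tag{3}$$

The next lemma applies (3) with the data points themselves in the role of $v$. This bounds $N$ in terms of its own square root.

**Lemma 3.** *If $\xi$ is regular, then $N=\tilde O(\Lambda)$.*

*Proof.* Let $a_1<\dots<a_J$ be the levels in $[\Lambda N/d,2N]$. Then $J=O(\ell)$, $1\le a_1\le2\Lambda N/d$ and $a_J>N$. These levels are listed because $d/\Lambda\le S$.

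By tameness and a union bound, outside an event of probability $d^{-39}$ we have $|\xi|^2=\tilde O(d)$ and
$$Y_\Pi\le\lfloor\ell^4b_{a_i}\rfloor\omega_\Pi\quad\text{for all }i\text{ and all }\Pi\in\mathcal F_{a_i}.$$
Fix such a value of $\xi$ and any unit $v$. Put $H_i=\sum_{j\ge i}\Pi(v,a_j)$ for $1\le i\le J$, with $H_0=H$ and $H_{J+1}=0$. For $1\le i\le J$, the space $H_i$ belongs to $\mathcal F_{a_i}$ and has dimension $\tilde O(\Lambda/a_i)$. Therefore $|H_i\xi|^2=\tilde O(\Lambda N/a_i)$.

Let $\xi_i$ be the component of $\xi$ in $H_i\ominus H_{i+1}$. For $0\le i<J$, inequality (3) gives
$$\xi_i^\top A_v\xi_i\le7ka_{i+1}|\xi_i|^2=\tilde O(\Lambda N).$$
The bound $\tilde O(\Lambda N)$ also holds for $i=J$, since $\|A_v\|\le1+\|\Gamma\|\le2a_J$. By the triangle inequality, $\xi^\top A_v\xi=\tilde O(\Lambda N)$ for every unit $v$.

Let $\xi'$ be an independent copy of $\xi$. Separating the fourth moment from the three pairings in $\kappa$, we get
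$$\mathrm{tr}\,G_j=\|\kappa(V_j,V_j,H,H)\|_F^2\le2\,\mathbb E[\langle V_j\xi,\xi'\rangle^2\langle\xi,\xi'\rangle^2]+18d\dim V_j .$$
The expectation over $\xi'$ equals $|V_j\xi|^2\,\xi^\top A_v\xi$, where $v$ is the direction of $V_j\xi$. The exceptional event contributes at most $(2d^4)^4d^{-39}\le1$. As $d\le\Lambda N$, it follows that $\mathrm{tr}\,G_j=\tilde O(\Lambda N)\dim V_j$. With Lemma 2 this gives $N^2=\tilde O(\Lambda N)$. ∎

We now fix $c_0$ so large that, whenever $\xi$ is regular, every level $a\ge\ell^{-7}/\rho$ is listed. This is possible because such a level has $b_a=\tilde O(\rho\Lambda)=\tilde O(S)$.

*Proof of Theorem 1.* Put $T=\langle v,\xi\rangle$. Hölder's inequality gives
$$1\le(\mathbb E|T|)^2\,\mathbb ET^4\le(\mathbb E|T|)^2(1+N),\tag{4}$$
and, for any $F$,
$$\mathbb E|TF|\le(\mathbb E|T|)^{1/2}(\mathbb ET^2F^2)^{1/4}(\mathbb EF^2)^{1/4}.\tag{5}$$
By (4), $1/q\le72N=\tilde O(\Lambda)$.

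We will find a listed level $a$ with $1/a=\tilde O(q)$, and a sum of containers $\Pi\in\mathcal F_a$ with $\mathrm{dist}(v,\Pi^*)\le1/50$. This is enough. Both $\ln|\mathcal F_a|$ and $\dim\Pi^*$ are then $\tilde O(\Lambda q)$. Given $\Pi$, the guess lands within $1/50$ of $\Pi^*v$ with probability at least $100^{-\dim\Pi^*}$.

Let $c_1=50^{-4}/252$.

**First, suppose $q\le c_1/k$.** Let $a\ge1$ be the largest power of two not exceeding $c_1/(kq)$. It is a listed level, since $1/(72N)\le q\le\rho$. Take $\Pi=\Pi(v,a)$. For every unit $u\perp\Pi$, (3) and (5) give
$$\langle u,v\rangle=\mathbb E[T\langle u,\xi\rangle]\le(252\,kaq)^{1/4}\le1/50 .$$

**Second, suppose $q>c_1/k$.** Here we must avoid the factor $k$ in (3). Since $\rho>c_1/k$, every level is listed. Take the lowest one, so $a\le2\ell^{-5}$.

We construct $u_j\in W_j$ in the order $j=k-1,\dots,0$.

1. Choose a container of $v$ for the pair $(H,W_j)$.
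2. Let $u_j$ be the component of $W_jv$ orthogonal to the projections onto $W_j$ of all containers chosen so far.
3. If $j\ge1$, choose containers for the pair $(V_j,V_j^\perp)$ and the directions of the nonzero vectors $u_j\pm u_i$, $i\ge j$.

Let $\Pi$ be the sum of these $O(k^2)$ containers, and let $u=\sum_ju_j$. Then $v-u\in\Pi^*$ and $|u|^2=\langle u,v\rangle\le1$. Each $u_j$ is orthogonal to the containers chosen before it. By polarization,
$$|\kappa(u_i,u_j,u_e,u_f)|\le4a\qquad\text{whenever }e,f<j\le i.\tag{6}$$

Put $T_j=\langle u_j,\xi\rangle$ and $Z=\sum_{i<j}T_iT_j$. Expand $\mathbb EZ^2$ into pairings and $\kappa$-terms. The pairings contribute $\sum_{i<j}|u_i|^2|u_j|^2\le1/2$. Sort the four indices of each $\kappa$-term. If the middle two differ, (6) bounds the term by $4a$. The remaining terms sum to
$$2\sum_j\mathbb E[T_{<j}T_j^2T_{>j}],\qquad\text{where }T_{<j}=\sum_{i<j}T_i,\quad T_{>j}=\sum_{i>j}T_i .$$
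By (6), both $\mathbb E[T_{<j}^2T_j^2]$ and $\mathbb E[T_j^2T_{>j}^2]$ are at most $|u_j|^2+4ak^2$. Cauchy–Schwarz now gives $\mathbb EZ^2\le5/2+O(ak^4)\le3$.

Next, $|\sum_jT_j|\le(\sum_jT_j^2)^{1/2}+\sqrt{2|Z|}$. The containers of $v$ give $\mathbb E[T^2T_j^2]\le4|u_j|^2$. Apply (5) to the first summand. For the second, use Hölder's inequality and $\|T\|_{4/3}\le(\mathbb E|T|)^{1/2}$. We obtain
$$|u|^2=\mathbb E\Big[T\sum_jT_j\Big]\le(4^{1/4}+12^{1/4})(\mathbb E|T|)^{1/2}\le4(36\eta_0)^{1/4}.$$
This is at most $50^{-2}$ when $\eta_0$ is small enough. ∎

## 4 The Data Sanitization Defense

This section proves the main result.

**Theorem 2.** *Let $1\le B\le d$, $B/d\le\rho\le1$ and $\epsilon\in(0,1)$. There is a randomized algorithm with sample size and running time*
$$\mathrm{poly}(1/\epsilon)\cdot\exp\big(\tilde O(\sqrt{\rho dB})\big)$$
*such that the following holds for every distribution $\mathcal D$ on labeled $B$-bit data and every $\eta$. From an $\eta$-poisoned sample, with probability at least $0.9$, it outputs a classifier whose error on $\mathcal D$ is at most $O((\eta+\mathrm{opt})/\rho)+\epsilon$. The constant in the error bound is absolute.*

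**Corollary 1.** *Suppose the domain is the unit ball of $\mathbb R^D$, and $\mathcal D$ is supported on an unknown subspace of dimension $d$. Let $\gamma\in(0,1)$, $B=\lceil\log_2(3\sqrt d/\gamma)\rceil$ and $B/d\le\rho\le1$. Then error $O((\eta+\mathrm{opt}_\gamma)/\rho)+\epsilon$ is achievable, with probability $0.9$, with sample size and time $\mathrm{poly}(D/\epsilon)\exp(\tilde O(\sqrt{\rho dB}))$. The poison may lie outside the subspace.*

### 4.1 Two Potentials

Fix a probability measure $\mu$ on the training points. A *cell* is a subset $C$ of positive mass, and $\mathbb E_C$ denotes conditional expectation on it. Put $\Sigma_C=\mathbb E_Cxx^\top$. Let $H$ be the span of $C$, let $m=\dim H$, and let $\xi=\Sigma_C^{-1/2}x\in H$. Define the leverage
$$L_C(x)=x^\top(\Sigma_C+\tau I)^{-1}x,\qquad\tau=(d2^B)^{-2d}/(2d^4).$$
A cell is *trimmed* if $L_C\le d^4$ throughout it. To *trim* a cell, repeat the following while it is not trimmed: delete all points with $L_C>d^4/4$, and recompute $\Sigma_C$.

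Our algorithm follows a random point $x^*\sim\mu$. It trims the current cell, splits it in two, keeps the part containing $x^*$, and repeats. It *aborts* if $x^*$ is deleted. Splits are chosen without looking at $x^*$. Thus, given the history, $x^*$ is distributed as $\mu$ conditioned on the current cell.

**Lemma 4.** *In a trimmed cell, $|\xi|^2\le2d^4$. Each trimming takes $O(d^3)$ deletion steps. Whatever the splitting rule, the total probability of aborting is $O(1/d)$.*

*Proof.* The cell contains $m$ independent integer vectors. Their Gram determinant is at least $1$, and their largest singular value is at most $d2^B$. So for every unit $u\in H$, one of them satisfies
$$(d2^B)^{-2d}\le\langle u,x\rangle^2\le d^4(u^\top\Sigma_Cu+\tau).$$
Hence $\Sigma_C\succeq\tau I$ on $H$, and $|\xi|^2\le2L_C(x)$.

Let $\Phi(C)=\ln\det(I+\Sigma_C/\tau)$, which lies in $[0,O(d^3)]$. Since $\mathbb E_CL_C\le d$, a deletion step removes a fraction $p\le4d^{-3}$. If another step follows, some leverage has grown by a factor above $4$. The determinant was then multiplied by at most $\frac14(1-p)^{-d}\le\frac12$. This bounds the number of steps.

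By concavity, splitting does not increase $\mathbb E\Phi$. For the cell $C'$ that survives a deletion step, concavity gives
$$(1-p)\big(\Phi(C')-\Phi(C)\big)\le(1-p)(\mathbb E_{C'}L_C-\mathbb E_CL_C)\le-p\,(d^4/4-d).$$
Freeze $\Phi$ at an abort and sum over the steps. The abort probability is $O(d^3/d^4)$. ∎

The range of $\Phi$ is too large to control the splits. Measuring volume against the integer lattice gives a smaller range.

**Lemma 5.** *There is a function $\Psi$ on trimmed cells, with $0\le\Psi=\tilde O(dB)$, that has the following property. For trimmed cells $C'\subseteq C$, any subspace $\Pi\subseteq H$ and any $|\theta|\le1/2$,*
$$\Psi(C')-\Psi(C)\le\mathbb E_{C'}\big[|\xi|^2-m-\theta Y_\Pi\big]+\theta^2\dim\Pi,$$
*where $H$, $\xi$, $m$ and $Y_\Pi$ are those of $C$.*

*Proof.* Let $\mathcal L=\Sigma_C^{-1/2}(\mathbb Z^d\cap H)$, and set
$$\Psi(C)=m\ln(2e^2d^4)-2\ln\mathrm{covol}(\mathcal L).$$
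The lattice $\mathcal L$ contains $m$ independent vectors of squared length at most $2d^4$, so $\Psi\ge0$. The upper bound follows from $\mathrm{covol}(\mathbb Z^d\cap H)\ge1$ and $\|\Sigma_C\|\le d4^B$.

Let the vectors $\xi$ of $C'$ span $H'$, of dimension $m'$. Extend a basis of $\mathcal L\cap H'$ by $m-m'$ vectors $\xi$ of $C$ to obtain a full-rank sublattice of $\mathcal L$. This shows that
$$\mathrm{covol}(\mathcal L)^2\le\mathrm{covol}(\mathcal L\cap H')^2(2d^4)^{m-m'}.$$
Put $Q=\mathbb E_{C'}\xi\xi^\top+(I-H')$. The lattice of $C'$ has squared covolume $\mathrm{covol}(\mathcal L\cap H')^2/\det Q$. Therefore
$$\Psi(C')-\Psi(C)\le\ln\det Q-2(m-m').$$
Finally, the inequalities $\ln t\le t-1$ and $-\ln(1-\theta)\le\theta+\theta^2$ give
$$\ln\det Q\le\mathrm{tr}\big((I-\theta\Pi)Q\big)-m+(\theta+\theta^2)\dim\Pi .$$
The summand $I-H'$ contributes at most $\frac32(m-m')$ to the trace, and the claim follows. ∎

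### 4.2 The Splitting Approach

Draw $x^*\sim\mu$ and trim the whole training set. Then repeat the following round at most $e^{2U}$ times.

1. If $|\mathbb E_C[y\xi]|\ge1/d$, let $u$ be the direction of this vector. Output $h(x)=\mathbf 1_C(x)\langle u,\xi\rangle/(\sqrt2d^2)$ and stop.
2. Draw the lists of Section 3.1 for $\xi$.
3. If some tested subspace is not tame, let $R=\{\pm Y_\Pi\ge s\omega_\Pi\}$ be an event of probability above $e^{-s}$ that witnesses this. Call this a *forced split*. Otherwise draw a guess $\hat v$, and let $R=\{|\langle\hat v,\xi\rangle|>1/4\}$.
4. Replace $C$ by whichever of $R$ and $C\setminus R$ contains $x^*$, and trim it.

The running time is $\mathrm{poly}(n)\exp(O(U))$. We have $|h|\le1$ on the training set. The final cell is described by $\exp(O(U))$ quadratic inequalities in $x$, a bound independent of $n$.

**Theorem 3.** *Suppose some $w$ satisfies $y\langle w,x\rangle>0$ outside a set of* bad *points of mass at most $\eta_0\rho/20$. Then, with probability $\exp(-\tilde O(S))$, the procedure outputs $h$ with $\mathbb E_\mu[yh]\ge\exp(-\tilde O(S))$.*

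*Proof.* Put $t=\langle w,x\rangle$. In a cell $C$, let
$$\sigma=(\mathbb E_Ct^2)^{1/2},\qquad v=\Sigma_C^{1/2}w/\sigma,\qquad T=t/\sigma=\langle v,\xi\rangle,\qquad q=\mathbb E_C[\mathbf 1_{\rm bad}\min(T^2,1)].$$
We analyze an *ideal* run, in which each guess is conditioned on $|\hat v-v|\le1/20$. The ideal run gives up before Step 3 if the bad fraction of the cell exceeds $\eta_0\rho$, if the lists are incomplete, or if $d^2$ guesses have been made.

The bad fraction is a nonnegative martingale, so the first event has probability at most $1/20$. The second has probability at most $e^{2U-d^3}=o(1)$. Whenever the ideal run makes a guess, $\xi$ is regular, $\sigma>0$ and $q\le\eta_0\rho$.

**First, each guess shrinks $\sigma$.** Step 1 did not stop, so
$$\mathbb E_C|T|-2\,\mathbb E_C[\mathbf 1_{\rm bad}|T|]\le\mathbb E_C[yT]<1/d.$$
By (4) and Lemma 3, $\mathbb E_C|T|\ge2/d$. Writing $|T|=\min(|T|,1)\max(|T|,1)$ and using Cauchy–Schwarz, we get
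$$\mathbb E_C|T|\le4\,\mathbb E_C[\mathbf 1_{\rm bad}|T|]\le4\sqrt{2q}\le6\sqrt q\le1/100 .$$
Thus Theorem 1 applies. After a correct guess, $\|T-\langle\hat v,\xi\rangle\|_2\le1/20$. Hence $\Pr_C[R]\le0.24$ and $\|T\mathbf 1_{C\setminus R}\|_2\le0.3$. The expected new value of $\sigma$ is at most $(\sqrt{0.24}+0.3)\sigma<0.8\sigma$. By concavity, no other split or deletion increases $\mathbb E\sigma$, where we set $\sigma=0$ once the run ends.

**Second, the guesses are cheap in total.** Let $\sigma_i,q_i$ be the values at the $i$-th guess, and let $t^*=\langle w,x^*\rangle$. Choose $r=O(\ell)$ with $0.8^r\le d^{-16}$. By Markov's inequality and a union bound, except with probability $2d^{-6}$,

- $|t^*|\le d^4\sigma_i$ at every guess $i$, and
- $\sigma_j<d^{-6}\sigma_i$ for all guesses $i,j$ with $j\ge i+r$.

Suppose both statements hold and $|t^*|\ge d^{-2}\sigma_i$. Every later guess $j$ has $\sigma_j\ge d^{-4}|t^*|\ge d^{-6}\sigma_i$, so $j<i+r$. Consequently $\sum_i\min((t^*/\sigma_i)^2,1)\le r+1$. Therefore
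$$\mathbb E\sum_iq_i=\mathbb E\Big[\mathbf 1_{x^*\text{ bad}}\sum_i\min\big((t^*/\sigma_i)^2,1\big)\Big]\le\rho(r+1)+2d^{-4}=O(\rho\ell).\tag{7}$$
Since $1/q_i=\tilde O(\Lambda)$, the expected number of guesses is $\tilde O(\rho\Lambda)=\tilde O(S)$. In particular, the limit of $d^2$ guesses is reached with probability $o(1)$.

**Third, the final cell is large.** Consider a round with a forced split, and let $E$ be the event that $x^*$ survives its trimming. Inside $R$, apply Lemma 5 with $\theta=\pm2\Lambda/\omega_\Pi$. Then $\theta Y_\Pi\ge2\Lambda s$ on $R$, and $\theta^2\dim\Pi\le\Lambda/4$. Outside $R$, take $\theta=0$. Since $|\xi|^2-m$ has mean zero and is at least $-d$, the change in $\Psi$ satisfies
$$\mathbb E[\mathbf 1_E\,\Delta\Psi]\le d\Pr[E^c]-\Lambda s\Pr[R\cap E],$$
where all terms are conditional on the history. A round with a guess obeys the same bound without the last term. A run aborts at most once, so summing over the rounds gives
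$$\mathbb E\sum_{\rm forced}s\Pr[R\cap E]=\tilde O(dB/\Lambda)=\tilde O(S).\tag{8}$$

We now bound the growth of $\ln(1/\mu(C))$ on runs that do not abort. We use $(1-p)\ln\frac1{1-p}\le p$. In expectation, a forced split contributes at most
$$s\Pr[R\cap E]+\Pr[R]\le2s\Pr[R\cap E]+\Pr[E^c].$$
A guess contributes at most $\ln2$, and a deletion step contributes at most its abort probability. By (7) and (8), the expected total is $\tilde O(S)$.

Each forced split has $\Pr[R]>e^{-U}$. By (8), their expected number is at most $\tilde O(S)e^U$. So the round limit is reached with probability $o(1)$.

**Finally, we return to the actual run.** Combine these bounds with Lemma 4 and Markov's inequality. With probability at least $1/2$, the ideal run stops at Step 1 with $\mu(C)\ge\exp(-\tilde O(S))$ and $\sum_iq_i=O(\rho\ell)$. Its output then has correlation at least $\mu(C)/(\sqrt2d^3)$. On these trajectories, the density of the actual run with respect to the ideal run is the product of the probabilities of guessing correctly. By Theorem 1, this product is at least $\exp(-\tilde O(\Lambda\sum_iq_i))=\exp(-\tilde O(S))$. ∎

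**Putting the pieces together.**

*Proof of Theorem 2.* Fix an optimal halfspace. Call a training point bad if it was inserted by the adversary or is misclassified by this halfspace. With probability $0.99$, at most $\eta'n$ points are bad, where $\eta'=\eta+\mathrm{opt}+\epsilon$.

Let $\beta=\exp(-\tilde O(S))$ be the correlation in Theorem 3. Define $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z<0$, and put $\lambda(z)=\min(1,e^{-z})$. For $|\delta|\le1$,
$$\phi(z+\delta)\le\phi(z)-\lambda(z)(\delta-2\delta^2).$$
Start from $f=0$. Let $\mu$ be proportional to the weights $\lambda(yf(x))$, and let $\Omega$ be their sum. Stop if $\Omega<\epsilon n$. Otherwise run the splitting procedure $\exp(\tilde O(S))\log(2/\epsilon)$ times. If some output has $\mathbb E_\mu[yh]\ge\beta$, add $\beta h/4$ to $f$ and continue. If none does, stop.

Each update lowers $\sum\phi(yf(x))$, which is initially $n$, by at least $\Omega\beta^2/8$. So there are at most $8/(\epsilon\beta^2)$ updates. The bad points have $\mu$-mass at most $\eta'n/\Omega$. By Theorem 3 and a union bound, with probability $0.99$ the algorithm stops only when
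$$\Omega/n\le\max\{\epsilon,\ 20\eta'/(\eta_0\rho)\}.$$
Every point misclassified by $\mathrm{sign}\,f$ has weight $1$, so this bounds the training error. The error on the sample before poisoning is larger by at most $\eta$.

By Fact 2, the output lies in a fixed class of VC dimension $\mathrm{poly}(1/\epsilon)\exp(\tilde O(S))$, independent of $n$. Take $n$ to be a large constant times this dimension divided by $\epsilon^2$. Uniform convergence then transfers the error bound to $\mathcal D$ with a further loss of $\epsilon$. Replacing $\epsilon$ by a small constant times $\rho\epsilon$ finishes the proof, since $\rho\ge1/d$. ∎

*Proof of Corollary 1.* Fix a nearly optimal unit vector $w$. Now call a point bad if it is poisoned or has $y\langle w,x\rangle<\gamma$. Before each run of the splitting procedure, draw $8d$ points from $\mu$, and let $P$ be their span.

Among $8d+1$ independent draws, the good points that lie outside the span of the others are linearly independent. There are thus at most $d$ of them. By symmetry, the expected mass of good points outside $P$ is below $1/8$. When the bad mass is below $1/4$, it follows that $\mu(P)\ge1/2$ with probability at least $1/2$. Conditioning on $P$ then at most doubles the bad mass.

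Write the points of $P$ in an orthonormal basis, multiply by $\lceil2\sqrt d/\gamma\rceil$, and round to integers. Rounding moves a point by at most $\sqrt{2d}$, so every good point stays strictly on its correct side. Apply Theorem 3 to these $B$-bit points in dimension $O(d)$, and set $h=0$ outside $P$. Membership in $P$ and rounding take $\mathrm{poly}(D)$ arithmetic operations and comparisons. The proof of Theorem 2 now applies with adjusted constants. ∎

## 5 Discussion

Sanitization can take the square root of the exponent of subsampling, without any separation between the poison and the clean data. The result is asymptotic: its constants are large, and its sample size is of the same form as its running time. The output is a vote of local linear rules rather than one hyperplane.

Several questions remain. Can the dependence on $B$ be removed, so that the same bound holds for arbitrary real data? Can the defense work with polynomially many samples? Most importantly, is the square root necessary? For unrestricted classifiers at a constant poisoned fraction, the lower bounds we know of are only quasi-polynomial.

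## References

- J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
- A. Birnbaum, S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012.
- N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. *Theor. Comput. Sci.*, 2002.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335, 2019.
- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
- H. Ding, F. Yang, J. Huang. Defending SVMs against poisoning attacks: the hardness and DBSCAN approach. *UAI*, 2021. arXiv:2006.07757.
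- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.
- M. Fischler, R. Bolles. Random sample consensus. *Commun. ACM*, 1981.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- A. Kalai, V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.
- M. Kearns, M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.
- P. Long, R. Servedio. Learning large-margin halfspaces with more malicious noise. *NIPS*, 2011.
- T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980, 2016.
- R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.
- S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
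- Subexponential-time agnostic learning of halfspace compositions. Preprint, arXiv:2612.42369.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
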